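# Learning to Coordinate Reasoning Paths from Pass@k Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Planned test-time scaling chooses $k$ reasoning branches jointly and trains the planner on the pass@$k$ reward. Its theory assumes that training finds the best allocation of branches to reasoning modes. We ask how many rewards this takes.

With $n$ modes, greedy learners guarantee only a $1-1/e$ fraction of the optimum, which well-tuned repeated sampling also attains. For getting within $\varepsilon$ of the optimum, the best general bound we know comes from approximate inclusion–exclusion and is exponential in $\sqrt k$. We break this square-root barrier: for **every** problem distribution and executor, $\exp(O(\varepsilon^{-2}k^{1/3}\log^{4/3}(nk)))$ binary rewards suffice. The learner reserves a few branches for repeated sampling, which lets one batch of tests evaluate many plans at once.

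A second learner estimates the pass@$k$ of all plans from a number of rewards polynomial in an effective rank of the problem distribution. In the finite-category model of planned test-time scaling, this makes the optimal planner learnable from **polynomially many** rewards, with no separation assumption. Both results bound feedback, not computation.

## 1 Introduction

Test-time scaling spends extra inference compute on several attempts at a problem. It is usually measured by pass@$k$, the probability that at least one of $k$ attempts is correct (Brown et al., 2024). Independent attempts tend to repeat each other's mistakes. Wu et al. (2026) address this with Planned Test-Time Scaling (PTTS), in which a planner assigns an outline to each branch and a fixed executor completes it. Their trained variant, PTTS-RL, rewards a whole plan with one bit: whether any branch succeeded.

Their analysis shows that the optimal allocation diversifies across reasoning modes, and it identifies the trained planner with that allocation. It leaves open whether the reward can reveal the allocation. There are about $n^k$ plans, and the value of a plan depends on correlations of order up to $k$ among its modes. General submodular optimization does not help. It stops at $1-1/e$, and any constant improvement takes $n^{\Omega(k)}$ evaluations when $n$ is large (Nemhauser and Wolsey, 1978).

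We show that the pass@$k$ reward is far more informative than this. Our contributions are as follows. (1) Without any assumption on the problems or the executor, we learn a near-optimal planner from $\exp(\tilde O_\varepsilon(k^{1/3}))$ rewards. (2) We learn the value of every plan from a number of rewards polynomial in the effective rank, which is at most the number of problem categories. (3) We show that a learner confined to a base planner's support can need exponentially many rewards where polynomially many suffice.

## 2 Related Work

**Coordinated test-time scaling.** Branches can be coordinated through generated concepts (Handa et al., 2025), correlated decoding (Li et al., 2026), or trained planners (Wu et al., 2026). We use the latent-category model of the last work and study the cost of training in it.

**Learning a set from its best outcome.** Our problem is the Best-of-$K$ bandit of Simchowitz et al. (2016). They prove that exact identification can require trying essentially all $\binom nk$ sets. Their instances have exponentially small gaps, and they ask what is possible with moderate gaps. Online greedy methods attain $1-1/e$ (Radlinski et al., 2008; Streeter and Golovin, 2008).

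Approximate inclusion–exclusion determines a union of $k$ events, to constant accuracy, from intersections of order $\Theta(\sqrt k)$, and no smaller order suffices (Linial and Nisan, 1990; Kahn et al., 1996). This gives a learner using $(nk)^{O_\varepsilon(\sqrt k)}$ rewards. We know of no better general bound, even with exact values. Ours improves on it whenever $\log n=o(\sqrt k)$.

**Finitely many categories.** Chakrabarty and Huang (2012) reconstruct a coverage function with $M$ elements from $O(nM)$ exact queries of unrestricted size. For latent bandits, where every attempt's outcome is visible, Kwon et al. (2022) use $\mathrm{poly}(n)+\mathrm{poly}(M,k)^{\min(M,k)}$ episodes. For pass@$k$, our bound is polynomial, allows stochastic executors, and needs only the single reward bit.

**Techniques.** Lemma 3 combines multiplicative weights with a density increment, in the spirit of correlation rounding (Barak et al., 2011) and spread families (Alweiss et al., 2021). Lemma 5 uses the monomial approximation of Newman and Rivlin (1976). The second learner is a robust form of flat extension (Curto and Fialkow, 1996). It is driven by counterexamples, as in Angluin (1987), and analyzed with an elliptical potential (Abbasi-Yadkori et al., 2011). Proposition 7 uses the universe-shrinking argument of Babai et al. (1986). Diakonikolas et al. (2025) obtained the same $n^{1/3}$ exponent for agnostically learning disjunctions.

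## 3 Learning to Plan

We first define the learning problem (§3.1), then state the results and the ideas behind them (§3.2), and finally describe the learners (§3.3). Appendix A contains the formal statements and proofs.

### 3.1 From Optimal Plans to Learned Plans

There are $n\ge2$ reasoning modes. A problem category is a vector $R\in[0,1]^n$, where $R_z$ is the executor's success probability in mode $z$. Categories follow an unknown distribution $\mu$, and attempts are independent given the category.

A *plan* $P$ is a list of at most $k$ modes, with repetitions allowed. Writing $\mu(f)=\int f\,d\mu$, define
$$g_P(R)=\prod_{z\in P}(1-R_z),\qquad \mathrm{pass}(P)=1-\mu(g_P),\qquad \mathrm{OPT}=\max_P\mathrm{pass}(P).$$
A *planner* is a distribution over plans, and its value is its expected pass rate. The model of Wu et al. (2026), for a fixed observed category, is the case of finitely supported $\mu$. Deterministic executors, with $R\in\{0,1\}^n$, give arbitrary normalized coverage functions.

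**Training.** In each *episode*, the learner chooses a plan, a fresh category is drawn, and the learner sees only whether some attempt succeeded. A training plan may leave branches unused.

### 3.2 Why Pass@k Rewards Suffice

**Arbitrary problem distributions.** Our main result is that **a planner of value at least $\mathrm{OPT}-\varepsilon$ can always be learned from**
$$(nk)^{O(\varepsilon^{-2}(k\log n)^{1/3})}$$
**episodes** (Proposition 2).

Inclusion–exclusion needs order $\sqrt k$ because of rare categories on which many branches succeed together. These categories contribute little to pass@$k$ but dominate the low-order statistics. We control them for many plans at once, in three steps:

1. *Regularity.* Any family of plans has a large subfamily that is well described by a single repeated sampler. In this subfamily, fixing a few branches makes only about $k^{2/3}$ other branches unusually predictable.
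2. *Hedging.* We give a small fraction of the branches to that sampler. They solve the categories on which a typical plan of the subfamily would succeed many times.
3. *Local expansion.* On the remaining categories, inclusion–exclusion over the other branches can stop at constant order. The predictable branches need order only about $\sqrt{k^{2/3}}=k^{1/3}$.

**Structured problem distributions.** Let $\mathcal P$ be any family of plans closed under taking sub-plans. Its *effective rank* $d(\lambda)$ is the least dimension of a subspace of $L_2(\mu)$ that lies within distance $\lambda$ of every $g_P$ with $P\in\mathcal P$. We show that **all plans in $\mathcal P$ can be evaluated from a number of episodes linear in $n$ and polynomial in $k$, $1/\varepsilon$ and $d(\varepsilon/40k)$**, up to logarithms (Proposition 6). With $M$ categories, $d\le M$.

The reason is that products of failure functions are again failure functions. Concatenating two half-length plans therefore measures an inner product in $L_2(\mu)$. The learner can verify linear relations among the $g_P$, and a verified relation remains valid when branches are appended.

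### 3.3 Instantiation

Both learners keep every distribution that is consistent with their latest tests.

**Hedged elimination** maintains the family of plans that it has not yet evaluated. In each round, it finds a regular subfamily and its sampler. It then tests every short plan together with independent draws from that sampler. A plan is removed once the consistent distributions agree on the value of its hedged version. The learner returns the best hedged plan.

**Splicing** maintains libraries of partial plans. It tests concatenations of two library plans, with at most two copies of one mode between them. If the consistent distributions disagree about some plan, it splits that plan in half and adds all prefixes of both halves to the libraries.

## 4 Conclusion

The pass@$k$ reward reveals a near-optimal planner after $\exp(\tilde O_\varepsilon(k^{1/3}))$ episodes in general, and after polynomially many in the finite-category model. These guarantees are information-theoretic. Both learners use unrestricted computation, and beating $1-1/e$ is NP-hard even for a known instance (Feige, 1998). The constants are not intended for practical budgets. Whether polynomially many episodes suffice for arbitrary $\mu$ and fixed $\varepsilon$ remains open.

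## A Proofs of Propositions

Throughout, $\varepsilon,\delta\in(0,1/2)$. A sub-plan is a subset of a plan's positions, $P+Q$ denotes concatenation, and $R_Q=\prod_{z\in Q}R_z$. Expanding $R_z=1-(1-R_z)$ writes $R_Q$ as a signed sum of $2^{|Q|}$ failure functions of sub-plans. By Hoeffding's inequality, $O(\eta^{-2}\log(1/\delta))$ episodes estimate a planner's value within $\eta$ with probability $1-\delta$.

We start with the standard Chebyshev approximation.

**Lemma 1 (Approximate inclusion–exclusion).** *Let $L\ge4$ and $\tau\ge1$ be integers, and let $D_0=\lceil\tau\sqrt L\rceil$. Some polynomial $q$ of degree at most $D_0$ has $q(0)=1$ and $|q|\le2^{-\tau}$ on $[1,L]$. Consequently, for each plan $B$ with $|B|\le L$, there is a function*
$$\tilde g_B=\sum_{Q\subseteq B,\ |Q|\le D_0}c_{|Q|}R_Q,\qquad |c_l|\le2^l,$$
*such that $|g_B-\tilde g_B|\le2^{-\tau}$ on $[0,1]^n$.*

*Proof.* With $T_j$ the Chebyshev polynomials, take
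$$q(u)=T_{D_0}\!\left(\tfrac{L+1-2u}{L-1}\right)\Big/\,T_{D_0}\!\left(\tfrac{L+1}{L-1}\right).$$
The denominator is at least $\frac12(1+2/\sqrt L)^{D_0}\ge\frac12 4^{\tau}\ge 2^\tau$.

Let $\tilde g_B(R)=\mathbb E\,q(X)$, where $X$ counts the successes of $B$ in category $R$. Newton's formula $q(X)=\sum_lc_l\binom Xl$ gives the expansion. Here $c_l$ is the $l$-th finite difference of $q$ at $0$, so $|c_l|\le2^l$ for $l\le L$. ∎

Estimating $\mu(g_Q)$ for all short $Q$ and applying Lemma 1 to every plan gives the *baseline learner*. It finds an $\varepsilon$-optimal plan from $(nk)^{O(\sqrt k\log(1/\varepsilon))}\log(1/\delta)$ episodes.

### Result 1: A cube-root exponent suffices for every problem distribution

**Proposition 2 (Hedged elimination).** *There is a learner that, for every $\mu$, uses at most*
$$(nk)^{O(\varepsilon^{-2}(k\log n)^{1/3})}\log(1/\delta)$$
*episodes and, with probability at least $1-\delta$, outputs a planner of value at least $\mathrm{OPT}-\varepsilon$.*

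**Parameters.** Set
$$\gamma=\varepsilon/22,\qquad r=\lceil\gamma k\rceil,\qquad m=k-r,\qquad b=\lfloor k/2\rfloor,$$
$$s=\lceil25\gamma^{-1}\ln(1/\gamma)\rceil,\qquad t=2s,\qquad h=\lceil(k\log_2n)^{2/3}\rceil,\qquad \beta=\frac1{4k(nk)^t},$$
$$D=t+\lceil t\sqrt{3ht}\,\rceil,\qquad W=(4k)^D,\qquad \ell=\lceil384\ln(5(33k)^sW/\gamma)\rceil,\qquad \eta=4^{-\ell}.$$
Then $\ell=O(D\log 2k)$ and $D\log(1/\varepsilon)=O(\varepsilon^{-2}(k\log n)^{1/3})$.

If $\ell\ge b$, then $\sqrt k=O(D)$, and the baseline learner already meets the bound. We therefore assume $\ell<b$. This implies $D\le b$ and $k\ge1/\gamma$.

Call a function *short* if it equals $\sum_Q\alpha_Qg_Q$ with every $|Q|\le D$ and $\sum_Q|\alpha_Q|\le W$.

**Profiles and hedged plans.** An *item* is a pair $e=(i,z)$ of a slot $i\in[m]$ and a mode $z$, and we write $R_e=R_z$. We identify a plan $S\in[n]^m$ with its $m$ items. A *profile* $p$ assigns to each slot a probability distribution over modes. For a set $H$ of items, let $p(H)=\sum_{e\in H}p(e)$. Define
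$$x(R)=\sum_ep(e)R_e,\qquad y(R)=x(R)/m.$$

A *draw from $p$* picks a uniform slot and then a mode from that slot's distribution. It succeeds with probability $y(R)$. The *hedged plan* $(S,p)$ consists of $S$ and $r$ independent draws from $p$, so it fails with probability $\mu((1-y)^rg_S)$.

The first lemma involves only plans and does not depend on $\mu$.

**Lemma 3 (Regular subfamilies).** *For every nonempty $\mathcal U\subseteq[n]^m$, there are a profile $p$ and a family $\mathcal F\subseteq\mathcal U$ with $|\mathcal F|\ge\beta^{(m\log_2n)/h}|\mathcal U|$ such that, for uniform $S\in\mathcal F$ and every set $H$ of items,*
$$\Pr\big[\,|S\cap H|\ge2p(H)+h\,\big]\le\beta.\tag{1}$$

*Proof.* Start with $\mathcal F=\mathcal U$ and the uniform profile. While some $H$ violates (1), keep only the plans with $|S\cap H|\ge2p(H)+h$. Then double the weights of the items in $H$ and renormalize each slot.

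Let $H_i$ be the part of $H$ in slot $i$. For each surviving $S$, the quantity $\sum_{e\in S}\log_2p(e)$ increases by
$$|S\cap H|-\sum_i\log_2(1+p(H_i))\ \ge\ |S\cap H|-2p(H)\ \ge\ h.$$
This quantity starts at $-m\log_2n$ and is never positive. So there are at most $(m\log_2n)/h$ steps, and each keeps more than a $\beta$ fraction of the family. ∎

**Lemma 4 (Local expansion).** *Suppose $(\mathcal F,p)$ satisfies (1). For each $S\in\mathcal F$ there is a short function $\Delta_S\ge0$ such that the following hold.*

1. *For at least $3/4$ of the plans $S\in\mathcal F$, some short function $\Pi_S$ satisfies $|g_S-\Pi_S|\le\Delta_S$ on $[0,1]^n$.*
2. *For every $R$, we have $e^{-8x(R)}\,\mathbb E_{S\in\mathcal F}\Delta_S(R)\le3\cdot2^{-t}$.*

*Proof.* For a set $I$ of items, let $\pi(I)=\Pr[I\subseteq S]$ and
$$\Gamma(I)=\{e:\ \pi(I\cup\{e\})>4p(e)\pi(I)\}.$$
These are the items that become unusually likely given $I$.

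*Step 1: most plans contain few such items.* Suppose $\pi(I)\ge k\beta$, and write $\Gamma=\Gamma(I)$. The definition of $\Gamma$ and (1) give
$$4p(\Gamma)\le\mathbb E\big[\,|S\cap\Gamma|\ \big|\ I\subseteq S\big]\le2p(\Gamma)+h+\frac{m\beta}{\pi(I)}\le2p(\Gamma)+h+1.$$
Hence $2p(\Gamma)+h\le3h$, and (1) gives $\Pr[|S\cap\Gamma|>3h]\le\beta$.

So for every $I$, including those with $\pi(I)<k\beta$,
$$\Pr\big[I\subseteq S\text{ and }|S\cap\Gamma(I)|>3h\big]\le k\beta.$$
There are at most $(nk)^t$ sets of at most $t$ items. Therefore at least $3/4$ of the plans are *good*, meaning that $|S\cap\Gamma(I)|\le3h$ for all $I\subseteq S$ with $|I|\le t$.

*Step 2: chains of the other items are rare.* A *light chain* is a sequence $(e_1,\dots,e_j)$ of items in strictly decreasing slots such that $e_l\notin\Gamma(\{e_1,\dots,e_{l-1}\})$ for all $l$. It lies in $S$ with probability at most $\prod_l4p(e_l)$.

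Let $X_j(S,R)$ be the sum of $R_I$ over the light chains $I\subseteq S$ of length $j$, with $X_0=1$. Each set of items forms at most one chain, so
$$\mathbb E_SX_j\le\frac{(4x)^j}{j!}\le2^{-j}e^{8x}.$$
Define
$$\Delta_S=X_t+2^{-t}\sum_{j<t}X_j.$$
This proves claim 2. The function $\Delta_S$ has at most $k^t$ monomials, each of degree at most $t$ and with coefficient at most one. It is therefore short.

*Step 3: expand along light chains.* Fix a good plan $S$. We generate light chains $I$, each with disjoint sets $B_I,F_I\subseteq S\setminus I$. Start with
$$B_\emptyset=S\cap\Gamma(\emptyset),\qquad F_\emptyset=S\setminus\Gamma(\emptyset).$$
For each $e\in F_I$, let $F'$ be the items of $F_I$ in slots before that of $e$. Extend $I$ to the chain $Ie$, and set
$$B_{Ie}=B_I\cup(F'\cap\Gamma(Ie)),\qquad F_{Ie}=F'\setminus\Gamma(Ie).$$

Decomposing by the first success gives $g_F=1-\sum_{e\in F}R_e\,g_{F_{<e}}$, where $F_{<e}$ is the part of $F$ before $e$. Hence
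$$R_I\,g_{B_I}g_{F_I}=R_I\,g_{B_I}-\sum_{e\in F_I}R_{Ie}\,g_{B_{Ie}}g_{F_{Ie}}.$$
Iterating $t$ times, with sums over the generated chains,
$$g_S=\sum_{|I|<t}(-1)^{|I|}R_I\,g_{B_I}+(-1)^t\sum_{|I|=t}R_I\,g_{B_I}g_{F_I}.$$
The last sum lies between $0$ and $X_t$.

For $|I|<t$, goodness gives $|B_I|\le3ht$. Apply Lemma 1 with $L=3ht$ and $\tau=t$, and put
$$\Pi_S=\sum_{|I|<t}(-1)^{|I|}R_I\,\tilde g_{B_I}.$$
Then $|g_S-\Pi_S|\le\Delta_S$. The function $\Pi_S$ is a sum of at most $k^D$ monomials, each of degree at most $D$ and with coefficient at most $2^D$ in absolute value. It is therefore short. ∎

Claim 2 is useful only after categories with large $x$ are discounted. Hedging justifies such a discount. The next lemma shows that it can be measured with at most $k$ branches.

The *tests for $p$* consist of a plan $Q$ with $|Q|\le D$ together with $j\le b$ independent draws from $p$. They have at most $D+b\le k$ branches and fail with probability $\mu((1-y)^jg_Q)$.

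**Lemma 5 (A measurable discount).** *For each profile $p$ there is a function $\phi(R)$ such that:*

1. *$0\le(1-y)^r-\phi\le\gamma$.*
2. *$0\le\phi\le2^se^{-8x}$.*
3. *If distributions $\nu$ and $\mu$ agree within $\eta$ on all tests for $p$, then $|\nu(\phi f)-\mu(\phi f)|\le\gamma$ for every short $f$.*

*Proof.* Let $Z\sim\mathrm{Bin}(16m,y)$ and $\phi=(1-y)^r\Pr[Z\le s]$. Markov's inequality for $2^{-Z}$ and for $2^Z$ gives
$$\Pr[Z\le s]\le2^se^{-8x},\qquad\Pr[Z>s]\le2^{-s}e^{16x}.$$
The first bound proves claim 2. If $x\le\gamma^{-1}\ln(1/\gamma)$, the second bound is at most $\gamma$. Otherwise $(1-y)^r\le e^{-\gamma x}\le\gamma$. This proves claim 1.

For claim 3, note that $\phi$ is a polynomial in $1-y$ of degree at most $16k$. Its absolute coefficients sum to at most $\sum_{l\le s}\binom{16m}l2^l\le(33k)^s$. We approximate each power $(1-y)^J$ with $J\le16k$ by powers that are tested.

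Let $j_0=\lfloor b/(\ell+1)\rfloor\ge k/(12\ell)$ and $u=(1-y)^{j_0}$. Write $J=aj_0+j'$ with $0\le j'<j_0$, so that $a\le192\ell$.

If $Y$ is a sum of $a$ independent uniform signs, then $\cos^a\theta=\mathbb E\cos(Y\theta)$, and hence $u^a=\mathbb E\,T_{|Y|}(u)$. Discarding the terms with $|Y|>\ell$ changes this by at most $\Pr[|Y|>\ell]\le2e^{-\ell/384}$. What remains has degree at most $\ell$ in $u$. By the Chebyshev recurrence, its absolute coefficients sum to at most $3^\ell$.

After multiplication by $(1-y)^{j'}$, all exponents of $1-y$ are at most $b$. So for $|Q|\le D$,
$$\big|(\nu-\mu)\big((1-y)^Jg_Q\big)\big|\le3^\ell\eta+4e^{-\ell/384}\le5e^{-\ell/384}\le\frac{\gamma}{(33k)^sW}.$$
Summing over the coefficients of $\phi$ and $f$ proves claim 3. ∎

*Proof of Proposition 2.* Start with $\mathcal U=[n]^m$, and repeat the following until $\mathcal U$ is empty.

1. Obtain $(\mathcal F,p)$ from Lemma 3.
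2. Estimate every test for $p$ within $\eta/2$. Let $\mathcal C$ be the set of distributions on $[0,1]^n$ that match all these estimates within $\eta/2$.
3. For each $S\in\mathcal U$ such that $\nu((1-y)^rg_S)$ varies by at most $10\gamma$ over $\nu\in\mathcal C$, record $(S,p)$ with one such value and remove $S$ from $\mathcal U$.

Output the recorded hedged plan with the smallest recorded failure probability.

*Progress.* Assume that all estimates are accurate, so $\mu\in\mathcal C$. Lemmas 4 and 5 give
$$\mathbb E_{S\in\mathcal F}\,\mu(\phi\Delta_S)\le3\cdot2^{s-t}\le\gamma/4.$$
By Markov's inequality, at least half of the plans in $\mathcal F$ both have an approximation $\Pi_S$ and satisfy $\mu(\phi\Delta_S)\le\gamma$.

Fix such an $S$ and any $\nu\in\mathcal C$. Lemma 5 gives $\nu(\phi\Delta_S)\le2\gamma$, and then
$$\big|(\nu-\mu)((1-y)^rg_S)\big|\le\gamma+|(\nu-\mu)(\phi\Pi_S)|+\nu(\phi\Delta_S)+\mu(\phi\Delta_S)\le5\gamma.$$
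So $S$ is removed.

*Cost.* Each round removes at least a $\frac12\beta^{(m\log_2n)/h}$ fraction of $\mathcal U$. The number of rounds is thus at most
$$1+2k(\ln n)\,\beta^{-(m\log_2n)/h}=(nk)^{O(t(k\log n)^{1/3})},$$
and the learner stops at this limit in any case. A round has at most $k(n+1)^D$ tests, and $\eta^{-2}=(2k)^{O(D)}$. By Hoeffding's inequality and a union bound, the stated number of episodes makes all estimates accurate with probability $1-\delta$.

*Value.* Take an optimal plan of size $k$ and keep $m$ uniformly random positions. Whenever the full plan succeeds, its first success is kept with probability $m/k$. So some $S\in[n]^m$ has
$$\mathrm{pass}(S)\ge(m/k)\,\mathrm{OPT}\ge\mathrm{OPT}-2\gamma.$$
Hedging can only increase its value. Every recorded value is within $10\gamma$ of the truth, so the output has value at least $\mathrm{OPT}-22\gamma=\mathrm{OPT}-\varepsilon$. ∎

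The cube root balances two costs. The logarithm of the number of rounds scales as $k/h$, while the length of the short plans scales as $\sqrt h$.

### Result 2: The cost is polynomial in the effective rank

**Proposition 6 (Splicing).** *Let $\mathcal P$ be a family of plans closed under taking sub-plans, and let $d=d(\varepsilon/40k)$. There is a learner, which does not know $d$, that with probability $1-\delta$ stops after $\tilde O(nk^{10}d^5/\varepsilon^4)$ episodes and estimates $\mathrm{pass}(P)$ within $\varepsilon$ for all $P\in\mathcal P$. Here $\tilde O$ hides powers of $\log(nkd/\varepsilon\delta)$.*

*Proof.* Let $\lambda=\varepsilon/20k$. For $0\le j\le k/2$, keep a library $\mathcal L_j$ of plans of size $j$. Initially $\mathcal L_0=\{\emptyset\}$ and the other libraries are empty.

In round $i$, test all plans of size at most $k$ of the forms
$$B+B',\qquad B+z+B',\qquad B+z+z+B',$$
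where $z$ is a mode and $B,B'$ are library plans whose sizes differ by at most one. Estimate each within $\lambda^2/4i$, with total failure probability $\delta/2i^2$ for the round. Let $\mathcal C$ be the set of distributions that match the estimates to this accuracy.

If $\nu(g_P)$ varies by at most $\varepsilon$ over $\nu\in\mathcal C$ for every $P\in\mathcal P$, return the values of any $\nu\in\mathcal C$. Otherwise, take a violating plan and write it as $P=P^1+P^2+Z$ with $|P^1|=|P^2|$ and $|Z|\le1$. Add all prefixes of $P^1$ and $P^2$ to the libraries.

Assume that all estimates are accurate. Then $\mu\in\mathcal C$, so the output is correct. It remains to bound the number of rounds. In round $i$, each library has at most $2i$ members.

Call a plan $Q$ *covered* if some combination
$$\bar g_Q=\sum_{B\in\mathcal L_{|Q|}}\alpha_Bg_B,\qquad\|\alpha\|_2\le1,$$
is within $\lambda$ of $g_Q$ in $L_2(\mu)$. Such coefficients satisfy $\|\alpha\|_1\le\sqrt{2i}$. We take $\bar g_\emptyset=1$.

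*Step 1: some prefix is uncovered.* Suppose all prefixes of $P^1$ and $P^2$ are covered. Write one half as $(z_1,z_2,\dots)$, with prefixes $Q_j$, and let
$$\rho_j=\bar g_{Q_{j-1}}\,g_{z_j}-\bar g_{Q_j}.$$
Then $\mu(\rho_j^2)\le4\lambda^2$. The function $\rho_j^2$ is a combination of tested failure functions whose absolute coefficients sum to at most $8i$. Every $\nu\in\mathcal C$ agrees with $\mu$ within $\lambda^2/2i$ on the tests, so $\nu(\rho_j^2)\le8\lambda^2$.

Now
$$g_{Q_j}-\bar g_{Q_j}=(g_{Q_{j-1}}-\bar g_{Q_{j-1}})\,g_{z_j}+\rho_j,\qquad0\le g_{z_j}\le1.$$
Hence both halves satisfy $\|g_{P^a}-\bar g_{P^a}\|_{L_2(\nu)}\le3k\lambda/2\le1$. By Cauchy–Schwarz, the function $\bar g=\bar g_{P^1}\bar g_{P^2}g_Z$ satisfies $|\nu(g_P-\bar g)|\le9k\lambda/2$ for every $\nu\in\mathcal C$, including $\mu$.

The function $\bar g$ is also a combination of tested failure functions, with absolute coefficients summing to at most $2i$. Therefore
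$$|\nu(g_P)-\mu(g_P)|\le9k\lambda+\lambda^2\le\varepsilon/2.$$
This contradicts the choice of $P$.

*Step 2: few prefixes are uncovered.* Select one uncovered prefix in each nonfinal round. Let $f_1,\dots,f_N$ be the failure functions of the selected prefixes of one fixed size, in order. Let $G$ be their Gram matrix in $L_2(\mu)$.

By the Schur complement formula, appending $f_l$ multiplies $\det(I+G/\lambda^2)$ by
$$1+\min_\alpha\Big(\lambda^{-2}\Big\|f_l-\sum_{j<l}\alpha_jf_j\Big\|^2+\|\alpha\|_2^2\Big).$$
This factor is at least $2$ because $f_l$ was uncovered.

Projecting on the subspace that defines $d=d(\lambda/2)$ gives $G=G'+G''$ with both parts positive semidefinite. Here $G'$ has rank at most $d$ and trace at most $N$, and $G''$ has trace at most $N\lambda^2/4$. Thus
$$N\ln2\le\ln\det(I+G/\lambda^2)\le d\ln(1+N/\lambda^2)+N/4.$$
So $N=\tilde O(d)$, and there are $\tilde O(kd)$ rounds.

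Round $i$ has $O(nki^2)$ tests, each using $\tilde O(i^2k^4/\varepsilon^4)$ episodes. Summing over the rounds proves the bound. ∎

With $M$ categories, $L_2(\mu)$ has dimension at most $M$. An $\varepsilon$-optimal allocation in the model of Wu et al. (2026) is therefore learnable from $\tilde O(nk^{10}M^5/\varepsilon^4)$ rewards. The effective rank also has a bound that does not depend on $M$.

**Proposition 7 (Deterministic executors).** *If $\mu$ is supported on $\{0,1\}^n$, then $\log d(\lambda)=O(n^{1/3}\log^2(n/\lambda))$ for $\lambda\in(0,1)$. Hence, with $k=n$, all $2^n$ values of a normalized coverage function can be learned within $\varepsilon$ from $\exp(O(n^{1/3}\log^2(n/\varepsilon)))$ episodes, with probability $2/3$.*

*Proof.* Identify a category with the set $A$ of modes that solve it, and a plan with its set of modes. Let $L=\max(4,\lceil n^{2/3}\rceil)$. For $P,U\subseteq[n]$, define
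$$E_{P,U}=\{A:\ A\cap P=\emptyset,\ |A\cap U|>L\}.$$
There are at most $4^n$ such events. By random sampling and a union bound, some list of $K=\lceil8n/\lambda^2\rceil$ categories meets every one of them that has probability at least $\lambda^2/4$.

Given $P$, start with $U=[n]$. While $\mu(E_{P,U})\ge\lambda^2/4$, take a listed $A\in E_{P,U}$ and replace $U$ by $U\setminus A$. This keeps $P\subseteq U$ and stops within $n/L$ steps. So the final $U$ is one of at most $(K+1)^{n/L}$ sets.

Take $q$ from Lemma 1 with $\tau=\lceil\log_2(2/\lambda)\rceil$. The function
$$\mathbf 1[\,|A\cap U|\le L\,]\;q(|A\cap P|)$$
is within $\lambda/2$ of $g_P$ outside $E_{P,U}$, and within $1$ on it. Its $L_2(\mu)$ error is therefore at most $\lambda$. These functions span a space of dimension at most $(K+1)^{n/L}(n+1)^{\lceil\tau\sqrt L\rceil}$. The second claim follows from Proposition 6. ∎

### Result 3: Staying within a planner's support can be exponentially slower

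On-policy reweighting evaluates only plans that the base planner can produce, whereas splicing also evaluates other plans. The following combination lock, similar to that of Kwon et al. (2021), shows that this difference matters.

**Proposition 8 (Support-restricted training).** *Give each of $k$ branches its own two modes, and call a plan supported if it takes one mode from each pair. There are instances with $k$ categories on which any learner that plays only supported plans needs at least $2^{k-1}-1$ episodes to output, with probability $1/2$, a supported plan within $1/2k$ of the best one.*

*Proof.* In each pair, choose a correct mode uniformly at random. The $k$ categories are equally likely. Category $i$ is solved exactly by the correct mode of branch $i$ and by the incorrect modes of the branches before $i$.

The plan with all correct modes solves every category. A supported plan whose first mistake is in branch $i$ fails on category $i$ alone, so its value is $1-1/k$.

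Until the correct plan is played, the rewards are thus independent Bernoulli variables with mean $1-1/k$. The correct plan appears among $T$ played plans and the output with probability at most $(T+1)/2^k$. ∎

On the same instances, Proposition 6 finds the best supported plan from $\mathrm{poly}(k)$ episodes.
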